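# Attaining the 1/ε Rate in Item-to-User Privacy Reductions through a Latent Additive Surrogate Transformation (LAST)

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each user holds $m$ examples, any algorithm with item-level approximate differential privacy (DP) can be converted to one with user-level DP that needs about $\sqrt m$ times fewer users. The known conversion pays $1/\epsilon^2$ where task-specific algorithms pay $1/\epsilon$, and its authors left this gap open. We remove the extra factor from the leading term. If a statistical task has item-level sample complexity $\tilde O(n_{\rm priv}/\epsilon+n_{\rm stat})$, our transformation solves it with

$$\tilde O\left(\frac{n_{\rm priv}}{\epsilon\sqrt m}+\frac{n_{\rm stat}+n_{\rm priv}/\epsilon^3}{m}+\frac1{\epsilon^5}\right)$$

users. No structure is assumed of the task or the algorithm. The bound is optimal up to logarithms whenever $m\ge\epsilon^{-4}$ and the last term does not dominate. Outside that range the question remains open.

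**Keywords:** differential privacy, user-level privacy, sample complexity, two-stage subsampling, propose-test-release.

## 1 Introduction

### 1.1 Background

Item-level DP protects one example, whereas user-level DP protects all $m$ examples of one person. Many learning tasks have item-level sample complexity

$$\tilde O(n_{\rm priv}/\epsilon+n_{\rm stat}),\tag{1}$$

where $n_{\rm priv}$ and $n_{\rm stat}$ do not depend on the privacy parameters. Throughout, $\tilde O$ hides logarithms of all parameters, including $1/\delta$. For several such tasks, dedicated algorithms attain user-level DP with

$$\tilde O\left(\frac{n_{\rm priv}}{\epsilon\sqrt m}+\frac{n_{\rm stat}}m+\frac1\epsilon\right)\tag{2}$$

users. We ask whether (1) implies (2) for every task.

### 1.2 Related Work

Task-specific results cover discrete distribution learning (Liu et al., 2020), mean estimation and convex optimization (Levy et al., 2021; Lowy, 2026). The generic results of Ghazi et al. (2021) and Bun et al. (2023) apply when one user has enough examples to solve the task alone.

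The closest work is Ghazi et al. (2023), which treats every $m$. It obtains (2) with $\epsilon^2$ in place of $\epsilon$ in the first term, and lists the dependence on $\epsilon$ among its open questions. Its algorithm builds on propose-test-release (Dwork and Lei, 2009) and on deletion-based tests (Kohli and Laskowski, 2023). It deletes $\tilde O(1/\epsilon)$ users to reach a stable dataset and runs the item-level algorithm there. The sets deleted from two neighboring inputs can be unrelated, so the analysis pays for $\tilde O(1/\epsilon)$ changed users rather than one. The extension theorem of Borgs et al. (2018) avoids such a loss, but concerns pure DP.

### 1.3 Our Work and Contributions

We also delete users, but then restore their effect through a surrogate model.

- We introduce a transformation, LAST, that is user-level DP for every base algorithm (Theorem 2).
- We show that LAST preserves the output law on i.i.d. data when the base algorithm has item-level privacy $\tilde\Theta(\min\{\epsilon/\sqrt m,\epsilon^3\})$ and there are $\tilde\Omega(\epsilon^{-5})$ users (Theorem 3). The earlier requirement was $\tilde\Theta(\epsilon^2/\sqrt m)$.
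- We deduce (2) for every task whenever $m\ge\epsilon^{-4}$ and (2) is at least $\epsilon^{-5}$ (Corollary 4).

The main step concerns two-stage subsampling with a random first-stage rate. Given the first stage, the log-probability of an output is nearly additive over the deleted users.

The random rate adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Our gradually decreasing user weights are in the spirit of Tsfadia et al. (2022) and Brown et al. (2023).

## 2 Preliminaries

Items lie in a countable set $\mathcal X$ and outputs in a finite set $\Theta$. No bound depends on their sizes. Two distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

**Definition 1** (item-level and user-level DP; Dwork et al., 2006). An algorithm is *item-level $(\epsilon,\delta)$-DP* if replacing one item leaves its output law $(\epsilon,\delta)$-close. An algorithm on $n$ users with $m$ items each is *user-level $(\epsilon,\delta)$-DP* if the same holds when all items of one user are replaced.

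**Definition 2** (statistical task). A task assigns a set of correct outputs to each admissible distribution $\mathcal D$ on $\mathcal X$. An algorithm solves it with success probability $\rho$ if, for each such $\mathcal D$, it is correct with probability at least $\rho$ on i.i.d. items from $\mathcal D$.

Privacy is required on all inputs. Independence is used only for accuracy.

**Theorem 1** (sample perfect generalization; Ghazi et al., 2023, Theorem 13). *Let $B$ be item-level $(\epsilon_0,\delta_0)$-DP on $d$ items, and put $\alpha=\epsilon_0\sqrt{d\ln(1/(\beta\delta_0))}$. Suppose $\epsilon_0,\delta_0,\beta,\alpha$ are below a sufficiently small absolute constant. For independent $x,x'\sim\mathcal D^d$, with probability at least $1-\beta$ the laws of $B(x)$ and $B(x')$ are $(O(\alpha),O(d\delta_0))$-close.*

We also use amplification by subsampling (Balle et al., 2018). For $\epsilon_1\le1$, running an $(\epsilon_1,\delta)$-DP algorithm on $n_1$ of $n$ users, drawn without replacement, is $(O(\epsilon_1n_1/n),\delta)$-DP.

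## 3 LAST and Its Guarantees

Fix a base algorithm $A$ on $N$ items and $\epsilon,\delta\in(0,1/2]$. Put

$$M=nm,\qquad k=4\lceil\ln(1/\delta)/\epsilon\rceil,\qquad L=\ln(M/\delta),$$

and assume $n\ge20k$. The items occupy the slots $I=[n]\times[m]$.

### 3.1 The transformation

For $Y\subseteq I$ with $|Y|\ge N$, let $F(Y)$ be the output law of $A$ on $N$ items drawn from $Y$ without replacement, in random order. For $|Y|<N$, let $F(Y)$ be a fixed point mass. Write $F_\theta(Y)$ for the probability of $\theta$.

**Definition 3** (latent pool). Draw $u$ uniformly from $[1/2,1]$, and put each slot in the pool $Y$ independently with probability $u$. Let $\Pr(Y)$ denote the resulting marginal law. For a set of users $U\subseteq[n]$, define the probability mass function

$$G_U(Y,\theta)=\Pr(Y)\,F_\theta\big(Y\cap(U\times[m])\big).$$

For any function $f(Y,\theta)$, put $\|f\|_\theta=\sum_Y|f(Y,\theta)|$.

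**Definition 4** (good set). A set $T\subseteq[n]$ is *good* if there are functions $h_j(Y,\theta)\in[-1/k,1/k]$, $j\in T$, with the following property. For all $U\subseteq T$ with $|U|\ge n-9k$ and all $j\in U$,

$$\sum_\theta\Big[\|G_{U\setminus j}-G_Ue^{-h_j}\|_\theta-\frac\epsilon k\|G_U\|_\theta\Big]_+\le\frac\delta{k^2}.\tag{3}$$

We call $(h_j)$ a *certificate* of $T$.

Thus deleting user $j$ multiplies $G_U$ by nearly the same factor for every $U$. Goodness of $T$ depends only on the data of the users in $T$. Subsets of a good set are good with the same certificate, and sets of size below $n-9k$ are vacuously good.

**Definition 5** (LAST). On input $x$:

1. Let $r=\min\{n-|T|:T\text{ good}\}$. If $r\ge k$, or if $r+\mathrm{Lap}(1/\epsilon)>k/2$, output $\bot$.
2. For each user $j$, let $r_j=\min\{n-|T|:T\text{ good},\,j\in T\}$ and $w_j=\min\{1,[3-r_j/k]_+\}$.
3. Choose a good set $T$ of size $n-r$ and a certificate $(f_j)_{j\in T}$.
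4. For each $j\notin T$ with $w_j>0$, choose a good set containing $j$ of size at least $n-3k$, and let $f_j$ be the $j$th function in a certificate of that set. If $w_j=0$, set $f_j=0$.
5. Form the surrogate $\Psi=G_T\exp\big(\sum_{j\notin T}w_jf_j\big)$, and output $\theta$ with probability proportional to $\|\Psi\|_\theta$.

All choices follow arbitrary fixed rules.

### 3.2 Privacy and utility

The proofs of the following results are in the Supplementary Materials.

**Theorem 2** (privacy). *For every base algorithm $A$, LAST is user-level $(O(\epsilon),O(\delta))$-DP, with absolute implied constants.*

**Theorem 3** (utility). *There is an absolute constant $C$ for which the following holds. Suppose $nm\ge16N$ and $n\ge Ck^3L/\epsilon^2$, and suppose $A$ is item-level $(\epsilon_0,\delta_0)$-DP with*

$$\epsilon_0=\frac1C\min\left\{\frac1{k\sqrt{mL}},\ \frac\epsilon{k^2L}\right\},\qquad\delta_0=\frac\delta{M^5}.$$

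*Then for every $\mathcal D$, the output of LAST on $\mathcal D^{nm}$ is within total variation distance $3\delta$ of the output of $A$ on $\mathcal D^N$.*

**Corollary 4** (user complexity). *Suppose a task has item-level sample complexity (1), with success probability $\rho$, for all small privacy parameters. Put $P=n_{\rm priv}/\sqrt m$ and $S=1+n_{\rm stat}/m$. For $\epsilon\le1$, the task has a user-level $(\epsilon,\delta)$-DP algorithm with success probability $\rho-\delta$ using either of the following numbers of users:*

$$\tilde O\left(\frac P\epsilon+S+\frac P{\epsilon^3\sqrt m}+\frac1{\epsilon^5}\right),\qquad \tilde O\left(\frac P\epsilon+S+\frac{Sm^{-1/4}+S^{4/5}}\epsilon\right).$$

**Table 1.** User complexity, with logarithms suppressed.

| Method | Users |
|---|---|
| Ghazi et al. (2023) | $P/\epsilon^2+S+1/\epsilon$ |
| The same, optimized over user subsampling | $(P+\sqrt{PS}+1)/\epsilon+S$ |
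| LAST, for $m\ge\epsilon^{-4}$ | $P/\epsilon+S+\epsilon^{-5}$ |
| Lower bound for generic transformations | $P/\epsilon+S$ |

When $S\approx P/\epsilon$, the second row exceeds the lower bound by a factor $\epsilon^{-1/2}$, however large $m$ and $S$ are.

The last row comes from learning a distribution on $d$ symbols to total variation error $\alpha$. That task has $n_{\rm priv}=d/\alpha$ and $n_{\rm stat}=d/\alpha^2$, and for small $\delta$ it requires $\Omega(d/(\alpha\epsilon\sqrt m)+d/(\alpha^2m))$ users (Liu et al., 2020).

**Remark 1** (role of the pool). Two nested uniform samples without replacement have the law of a single one (see, e.g., Zhao et al., 2023). The pool therefore leaves the subsampled algorithm essentially unchanged. Its purpose is to express that algorithm as a mixture whose components are, on average, nearly multiplicative in the users.

## 4 Discussion

LAST attains the optimal $1/\epsilon$ coefficient in the $1/\sqrt m$ term for every statistical task. The excess dependence on $\epsilon$ is confined to a term of order $1/m$ and a term independent of the task.

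We do not prove (2) in full when $m<\epsilon^{-4}$ or when (2) is below $\epsilon^{-5}$. In those ranges one should take the better of Corollary 4 and the earlier bounds. We do not claim that the exponents 4 and 5 are necessary. Like the transformation of Ghazi et al. (2023), LAST is computationally inefficient.

# Supplementary Materials

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

## S1 Proof of Theorem 2

In this section we drop the subscript of $\|\cdot\|_\theta$. The symbol $\nu$ denotes a nonnegative function of $\theta$ with $\sum_\theta\nu(\theta)=O(\delta/k)$, and may change between occurrences.

**Lemma S1.** *Let $U$ be good with certificate $h$, and let $V\subseteq U$ have $|V|\ge n-9k$. Put $H=\sum_{j\in U\setminus V}h_j$, so that $|H|\le9$. Then*

$$\|G_U\|\lesssim\|G_V\|+\nu,\qquad\|G_V\|\lesssim\|G_U\|+\nu,\qquad\|G_U-G_Ve^H\|\lesssim\epsilon\|G_V\|+\nu.$$

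*Proof.* Delete the users of $U\setminus V$ one at a time. Let $U_0=U,U_1,\dots$ be the resulting sets, with $j_a$ deleted from $U_a$. By (3),

$$\|G_{U_{a+1}}-G_{U_a}e^{-h_{j_a}}\|\le(\epsilon/k)\|G_{U_a}\|+\nu_a,\qquad\textstyle\sum_\theta\nu_a\le\delta/k^2.\tag{4}$$

Hence

$$(1-2/k)\|G_{U_a}\|-\nu_a\le\|G_{U_{a+1}}\|\le(1+3/k)\|G_{U_a}\|+\nu_a.$$

There are at most $9k$ steps, so any two of the norms $\|G_{U_a}\|$ agree up to a constant factor and an additive $\nu$. Multiplying (4) by $\exp(\sum_{b\le a}h_{j_b})\le e^9$ and telescoping gives the last claim. ∎

Fix inputs $x,x'$ that differ only in user $i$. For a set that omits $i$, both its goodness and its function $G$ are the same under the two inputs.

**Lemma S2.** *Let $T_1$ be good for $x$ and $T_2$ good for $x'$, with certificates $h,h'$ and sizes at least $n-3k$. Let $V$ be good, with $i\notin V$ and $|V|\ge n-2k$. For $j\in(T_1\cap T_2)\setminus i$,*

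$$\|G_V(h_j-h'_j)\|\lesssim(\epsilon/k)\|G_V\|+\nu.$$

*Proof.* Let $U=(T_1\cap T_2)\setminus i$. Apply (3) to $(U,j)$ with each certificate. The triangle inequality and $|h_j-h'_j|\lesssim|e^{-h_j}-e^{-h'_j}|$ give

$$\|G_U(h_j-h'_j)\|\lesssim(\epsilon/k)\|G_U\|+\nu.\tag{5}$$

Since $|U\cap V|\ge n-9k$, Lemma S1 applies to $U\cap V\subseteq U$ and to $U\cap V\subseteq V$. It gives $\|G_U\|\lesssim\|G_V\|+\nu$. It also gives a function $H$ with $|H|\le18$ and

$$\|G_V-G_Ue^H\|\lesssim\epsilon\|G_V\|+\nu.$$

Because $|h_j-h'_j|\le2/k$,

$$\|G_V(h_j-h_j')\|\le e^{18}\|G_U(h_j-h_j')\|+(2/k)\|G_V-G_Ue^H\|,$$

and (5) finishes the proof. ∎

*Proof of Theorem 2.* Primes denote quantities computed on $x'$. Removing $i$ from a set that is good for one input gives a set that is good for both. Thus $|r-r'|\le1$. For $j\ne i$ we likewise have $|r_j-r'_j|\le1$, so $|w_j-w'_j|\le1/k$.

If $\max(r,r')\ge k$, both runs output $\bot$ with probability at least $1-\frac12e^{-\epsilon(k/2-1)}\ge1-\delta$, and we are done. Otherwise the test in step 1 is $\epsilon$-DP, and it suffices to compare the distributions in step 5.

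Let $V=(T\cap T')\setminus i$, so $|V|\ge n-2k$. Put $E=\sum_{j\notin V}w_jf_j$, define $E'$ likewise, and note $|E|,|E'|\le2$. Since $w_j=1$ on $T$ and $w'_j=1$ on $T'$, Lemma S1 gives

$$\|\Psi-G_Ve^E\|+\|\Psi'-G_Ve^{E'}\|\lesssim\epsilon\|G_V\|+\nu.$$

Separating the term $j=i$,

$$|E-E'|\le\frac2k+\sum_{j\notin V,\ j\ne i}\Big(\frac1{k^2}+\mathbf 1\{w_jw'_j>0\}\,|f_j-f'_j|\Big).$$

The sum has at most $2k$ terms, and Lemma S2 applies to each term with $w_jw'_j>0$. Using $1/k\le\epsilon$, we obtain

$$\|\Psi-\Psi'\|\lesssim\epsilon\|G_V\|+k\nu.$$

Lemma S1 also gives $\|G_V\|\lesssim\|\Psi'\|+\nu$. Hence

$$\|\Psi\|_\theta\le(1+O(\epsilon))\|\Psi'\|_\theta+k\nu(\theta),$$

and the same holds with the inputs exchanged. The last term has total mass $O(\delta)$.

Both normalizing constants lie in $[1/e,e]$. Summing over $\theta$ shows that they agree up to a factor $1+O(\epsilon)$ and an additive $O(\delta)$. The normalized distributions are therefore $(O(\epsilon),O(\delta))$-close. ∎

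## S2 Proof of Theorem 3

We show that $[n]$ is good with probability at least $1-\delta$. Implied constants do not depend on $C$, which is taken large. The hypotheses give

$$1/\epsilon_0\le M,\qquad k^2\le M,\qquad\ln(1/\delta_0)\le5L,\qquad e^{-M/32}\le\delta_0.$$

By the Chernoff bound, for every $u\ge1/2$ and every $D\subseteq I$ with $|D|\le M/2$,

$$\Pr(|Y\setminus D|\le N\mid u)\le\delta_0.\tag{6}$$

In this section, $\nu$ denotes a nonnegative function with $\sum_\theta\nu(\theta)=O(M^3\delta_0)$.

### S2.1 Deleting slots

If $|B|>N$, symmetry of sampling without replacement gives

$$\sum_{s\in B}\big(F(B\setminus s)-F(B)\big)=0.\tag{7}$$

Moreover, $F(B)$ and $F(B\setminus s)$ are $(\epsilon_0,\delta_0)$-close. To see this, couple the samples by replacing $s$, if it is drawn, with a uniform undrawn slot.

Put $\gamma=4\epsilon_0$. Call $(B,\theta)$ *regular* if $|B|>N$, $F_\theta(B)>0$, and

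$$|F_\theta(B\setminus s)-F_\theta(B)|\le\gamma F_\theta(B)\quad\text{for all }s.$$

For each $s$, closeness bounds the $F(B)$-mass of each of the two one-sided violations by $\delta_0/(2\epsilon_0)$. So for $|B|>N$,

$$F(B)\{\theta:(B,\theta)\text{ is not regular}\}\le M^2\delta_0.\tag{8}$$

For $D\subseteq I$, write $\mu_D(Y,\theta)=\Pr(Y)F_\theta(Y\setminus D)$.

**Lemma S3.** *Fix $D$ with $|D|\le d\le M/2$, and fix $\tau\ge L$. Suppose $\epsilon_0\sqrt{d\tau}$ is below a small absolute constant. With probability at least $1-e^{-\tau}$ over the data, $\mu_D$ and $\mu_\emptyset$ are $(O(\epsilon_0\sqrt{d\tau}),O(M\delta_0))$-close.*

*Proof.* Suppose $|Y\setminus D|>N$, and let $D'$ be a uniform subset of $Y$ of size $|Y\cap D|$. Then $F(Y)=\mathbb E_{D'}F(Y\setminus D')$.

Fix $(Y,D')$ and condition on the items common to $Y\setminus D$ and $Y\setminus D'$. The two laws then come from one $(\epsilon_0,\delta_0)$-DP algorithm applied to two independent samples of equal size at most $d$. By Theorem 1, they have the asserted closeness except with probability $\delta_0e^{-\tau}$.

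By Markov's inequality, with probability at least $1-e^{-\tau}$ the failing pairs $(Y,D')$ have total probability at most $\delta_0$. Average the closeness inequalities over $(Y,D')$ and use (6). ∎

### S2.2 The random rate controls interactions

For a set of slots $K$ and an output $\theta$, define

$$p(B)=F_\theta(B),\qquad q(B)=F_\theta(B\setminus K),\qquad g=p+q,\qquad R=p/g,$$

with $0/0=0$. Let $\Delta_s(B)=R(B\setminus s)-R(B)$, which is zero for $s\notin B$. It measures how deleting $s$ changes the effect of deleting $K$. Put

$$Q(B)=\sum_{s\in B}g(B\setminus s)\,\Delta_s(B)^2.$$

**Lemma S4.** *For every dataset and all $K,X\subseteq I$ with $|K\cup X|\le M/2$,*

$$\mathbb E_Y\,Q(Y\setminus X)\le2\,\mathbb E_Y\,g(Y\setminus X)+\nu.$$

*Proof.* Let $\Phi=gR^2$. With primes denoting values at $B\setminus s$, expansion gives

$$\Phi'-\Phi=g'(R'-R)^2+2R(p'-p)-R^2(g'-g).$$

If $|B\setminus K|>N$, the two linear terms sum to zero over $s\in B$, by (7). In that case $\sum_{s\in B}(\Phi'-\Phi)=Q(B)$.

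Let $\mathbb E_u$ denote expectation over $B=Y\setminus X$ given $u$. For any function $\varphi$, the Margulis–Russo formula states

$$u\,\frac d{du}\mathbb E_u\varphi(B)=-\mathbb E_u\sum_{s\in B}\big(\varphi(B\setminus s)-\varphi(B)\big).$$

Apply it to $\Phi$ and to $g$. This yields $\mathbb E_uQ/u=-\frac d{du}\mathbb E_u\Phi$ and $\frac d{du}\mathbb E_ug=0$, up to errors from the event $|B\setminus K|\le N$. By (6), the absolute errors sum over $\theta$ to $O(M\delta_0)$, uniformly in $u$. Since $0\le\Phi\le g$,

$$\mathbb E_YQ\le2\int_{1/2}^1\frac{\mathbb E_uQ}u\,du\le2\,\mathbb E_{1/2}\,g+\nu\le2\,\mathbb E_Yg+\nu.\qquad∎$$

### S2.3 Deleting one user

Fix $U$ with $|U|\ge n-9k$, and fix $j\in U$. Let $K$ be the slots of the users outside $U$, and let $s_1,\dots,s_m$ be the slots of user $j$. Put

$$X_\ell=\{s_1,\dots,s_\ell\},\quad Y_\ell=Y\setminus X_\ell,\quad t=12kL,\quad\lambda=\min\{\sqrt{nt},\,1/(4\gamma)\}.$$

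Call step $\ell<m$ *active* for $(Y,\theta)$ if both $(Y_\ell,\theta)$ and $(Y_\ell\setminus K,\theta)$ are regular. At an active step, for all $s$,

$$|g(Y_\ell\setminus s)/g(Y_\ell)-1|\le\gamma,\qquad|\Delta_s(Y_\ell)|\le4\gamma.\tag{9}$$

At an active step, let $Z_\ell=\Delta_{s_{\ell+1}}(Y_\ell)$. Let $b_\ell$ and $v_\ell$ be the averages of $\Delta_s(Y_\ell)$ and $\Delta_s(Y_\ell)^2$ over $s\in I\setminus(K\cup X_\ell)$, a set of size at least $M/2$. At other steps, set all three to zero. Put $v=\sum_{\ell<m}v_\ell$.

**Lemma S5.** *With probability at least $1-e^{-t}$ over the data, the inequality*

$$\Big|\sum_{\ell<m}Z_\ell\Big|\le\frac2n+2\lambda v+\frac{2t+1}\lambda\tag{10}$$

*holds outside a set of pairs $(Y,\theta)$ of $\mu_\emptyset$-mass at most $\delta_0$.*

*Proof.* The laws of the data and of $Y$ are invariant under permutations of the slots. We may therefore fix the data and draw $K,s_1,\dots,s_m$ uniformly, subject to being disjoint. Then $\mu_\emptyset$ is fixed. Fix also a pair $(Y,\theta)$.

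*Fluctuation.* Given $K,s_1,\dots,s_\ell$, the variable $Z_\ell$ has mean $b_\ell$ and second moment $v_\ell$, and $|\lambda Z_\ell|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the two processes

$$\exp\Big(\pm\lambda\sum(Z_\ell-b_\ell)-\lambda^2\sum v_\ell\Big)$$

are supermartingales. Thus, except with probability $2e^{-2t}$,

$$\Big|\sum Z_\ell\Big|\le\sum|b_\ell|+\lambda v+2t/\lambda.\tag{11}$$

*Drift.* If $(Y_\ell,\theta)$ is regular, let

$$H_\ell=\sum_{s\in K}\frac{p(Y_\ell\setminus s)-p(Y_\ell)}{p(Y_\ell)},$$

and otherwise let $H_\ell=0$. Given $X_\ell$, the set $K$ is a uniform subset of $I\setminus X_\ell$. Over that population the summands lie in $[-\gamma,\gamma]$ and total zero, by (7). Hoeffding's (1963) inequality for sampling without replacement gives

$$\Pr(|H_\ell|>1)\le2\exp\big(-1/(18km\gamma^2)\big)\le2e^{-2t}.$$

With primes denoting values at $Y_\ell\setminus s$, we have $g'\Delta_s=(1-R)(p'-p)-R(q'-q)$. At an active step, summing over $s\in Y_\ell\setminus K$ and applying (7) to both $p$ and $q$ gives

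$$\sum_{s\in Y_\ell\setminus K}g'\Delta_s=-(1-R)\,p\,H_\ell.$$

Divide by $g$ and use (9) to obtain $|b_\ell|\le2|H_\ell|/M+\gamma\sqrt{v_\ell}$. If every $|H_\ell|\le1$, then Cauchy–Schwarz and $\gamma\sqrt m\le1$ give

$$\sum|b_\ell|\le2/n+\sqrt v\le2/n+\lambda v+1/\lambda.$$

Together with (11), this proves (10) for the fixed pair, except with probability $2(m+1)e^{-2t}\le\delta_0e^{-t}$. Integrate against $\mu_\emptyset$ and apply Markov's inequality. ∎

### S2.4 Completing the proof

There are at most $e^{(9k+1)L}$ triples $(U,j,\ell)$. By a union bound, the following hold together with probability at least $1-\delta$.

- **(a)** For all $U,j,\ell$ and $D\in\{X_\ell,K\cup X_\ell\}$, the laws $\mu_D$ and $\mu_\emptyset$ are $(\ln\frac32,O(M\delta_0))$-close. This is Lemma S3 with $d=10km$ and $\tau=t$.
- **(b)** For all $j$, the laws $\mu_{X_m}$ and $\mu_\emptyset$ are $(\frac1{2k},O(M\delta_0))$-close. This is Lemma S3 with $d=m$ and $\tau=3L$.
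- **(c)** The conclusion of Lemma S5 holds for all $U,j$.

Assume (a)–(c). Define $h_j(Y,\theta)$ as $\ln\big(p(Y)/p(Y_m)\big)$ clipped to $[-1/k,1/k]$, taking the value zero if both probabilities vanish. This function does not depend on $U$. We verify (3) for each $(U,j)$.

*The exceptional set.* Let $\mathcal B$ consist of the pairs $(Y,\theta)$ for which at least one of the following occurs:

1. Some $p(Y_\ell)$ or $q(Y_\ell)$, $0\le\ell\le m$, lies outside $[p(Y)/2,\,2p(Y)]$.
2. Some step is not active.
3. The clipping changes $h_j$.
4. Inequality (10) fails.

Under $\mu_\emptyset$, the first event has mass $O(M^2\delta_0)$ by (a). The second has mass $O(M^3\delta_0)$ by (a), (6) and (8). The third has mass $O(kM\delta_0)$ by (b), and the fourth has mass at most $\delta_0$ by (c). Applying (a) again, $\mathcal B$ has mass $O(M^3\delta_0)$ under every $\mu_D$ listed there.

*The bound off $\mathcal B$.* Here $\sum Z_\ell=R(Y_m)-R(Y)$, both values of $R$ are at least $1/5$, and $e^{-h_j}=p(Y_m)/p(Y)$. Therefore

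$$|q(Y_m)-q(Y)e^{-h_j}|=p(Y_m)\left|\frac1{R(Y_m)}-\frac1{R(Y)}\right|\lesssim q(Y)\Big(\frac1n+\lambda v+\frac t\lambda\Big).\tag{12}$$

Off $\mathcal B$, (9) also gives $q(Y)v_\ell\lesssim Q(Y_\ell)/M$.

*Averaging over the pool.* Splitting according to $\mathcal B$ shows that $\mathbb E_Yg(Y_\ell)\lesssim\|G_U\|_\theta+\nu$. Lemma S4, applied with each $X_\ell$, now yields

$$\mathbb E_Y\big[\mathbf 1_{\mathcal B^c}\,q(Y)\,v\big]\lesssim\frac1n\big(\|G_U\|_\theta+\nu\big).$$

Recall that $G_U=\Pr(Y)q(Y)$ and $G_{U\setminus j}=\Pr(Y)q(Y_m)$. Average (12) over $Y$, add the contribution of $\mathcal B$, and use $\lambda\le n$. We obtain

$$\|G_{U\setminus j}-G_Ue^{-h_j}\|_\theta\lesssim\Big(\frac{1+\lambda}n+\frac t\lambda\Big)\|G_U\|_\theta+\nu\lesssim\Big(\sqrt{\frac tn}+\gamma t\Big)\|G_U\|_\theta+\nu.$$

By the hypotheses,

$$\sqrt{t/n}+\gamma t\le\big(\sqrt{12/C}+48/C\big)\,\epsilon/k,\qquad\textstyle\sum_\theta\nu=O(\delta/M^2).$$

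For large $C$ this proves (3), so $[n]$ is good.

On this event $r=0$, the test passes with probability at least $1-\delta$, and $\Psi=G_{[n]}$. Given $|Y|\ge N$, the two sampling stages draw a uniform ordered $N$-tuple of distinct slots. For i.i.d. data, those items have law $\mathcal D^N$. Together with (6), the three exceptional probabilities total at most $3\delta$. ∎

## S3 Proof of Corollary 4

Rescale $\epsilon$ and $\delta$ by absolute constants, and apply Theorems 2 and 3. Since $1/\epsilon_0=\tilde O(\sqrt m/\epsilon+\epsilon^{-3})$, assumption (1) supplies a base algorithm with

$$N=\tilde O\big(n_{\rm priv}\sqrt m/\epsilon+n_{\rm priv}/\epsilon^3+n_{\rm stat}\big).$$

The number of users $n$ enters $N$ and $L$ only through logarithms. The conditions $n\ge16N/m$ and $n\ge Ck^3L/\epsilon^2$ are therefore met by the first bound.

For the second bound, put $\epsilon_1=\max\{\epsilon,m^{-1/4},S^{-1/5}\}\le1$. At privacy level $\epsilon_1$, the first bound is $\tilde O(P/\epsilon_1+S)$. Subsampling users reduces the privacy level to $\epsilon$ and multiplies the number of users by $O(\epsilon_1/\epsilon)$. The result is $\tilde O(P/\epsilon+S\epsilon_1/\epsilon)$, as claimed. ∎
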